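# Exact Recovery by Singular Value Thresholding with $r+1$ Lanczos Steps per Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Singular Value Thresholding algorithm (SVT) for matrix completion is usually run with SVDs approximated by the Lanczos method. The available theory guarantees convergence when the resulting errors are summable. We show that the errors need not even tend to zero, provided every Lanczos call performs the same number of steps from the same starting vector. For a large incoherent matrix of fixed rank $r$ with distinct singular values, sampled at random at a constant rate, $r+1$ steps per iteration give linear convergence to the exact matrix, while the SVD errors converge to a nonzero limit. The same budget leaves an error floor if the starting vector is redrawn at each iteration. The convergence result follows from a deterministic theorem, based on the fact that SVT responds only to the increments of a small backward error.

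## 1 Introduction

Matrix completion asks for a matrix $A\in\mathbb R^{n_1\times n_2}$ of small rank $r$, given its entries on an index set $\Omega$. Under standard conditions $A$ is the completion of least nuclear norm [4]. For large enough $\tau$ it also solves
$$\min_X\ \tau\|X\|_*+\tfrac12\|X\|_F^2\quad\text{s.t.}\quad \mathcal P_\Omega(X)=\mathcal P_\Omega(A),\tag{1}$$
where $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero [15]. The SVT algorithm [3] solves (1) at the price of one partial SVD per iteration, normally approximated by Lanczos bidiagonalization.

Bellavia, Bertini, Palitta and Porcelli [1] analyzed the effect of this approximation. They proved convergence when the errors $\Delta^k$ in the shrinkage step are summable, and bounded the averaged error when the $\Delta^k$ are merely bounded. In their experiments, the stopping rules that certify summability generate nearly the whole space. Their analysis of randomized SVDs [2] gives convergence to a neighborhood of the solution. The errors can be reduced by recycling singular vectors from earlier iterations; see, e.g., [2, 9].

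The experiments in [1] fix the random seed of the Lanczos starting vector, a detail that plays no role in the analysis there. We ask whether it matters: *what does SVT converge to if each iteration performs the same few Lanczos steps from the same vector?* The matrices being factorized do not approach low rank and nothing is recycled, so the errors persist, and one expects a biased limit. We prove that the limit is exactly $A$.

Several ingredients have precedents. Linear convergence of the exact iteration under suitable conditions is known; see [12], and [8] for the vector case. Our treatment of persistent errors parallels the rejection of constant disturbances by integral control [5]. Reading Ritz residuals as a backward error is classical [7]. Derivatives of Krylov approximations are studied in [6, 13]. In [13] the sensitivity of the Lanczos basis is bounded away from breakdown, whereas we need an estimate that is uniform up to breakdown.

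We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. The symmetric dilation of $X$ is $\widehat X=\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$. Arithmetic is exact.

### Contributions

- A convergence analysis of inexact SVT in terms of the increments of the backward error (Theorem 3.1).
- Deterministic conditions for exact, linear convergence with a fixed Lanczos budget (Theorem 3.4).
- For random sampling, a proof that $r+1$ steps suffice although $\Delta^k\not\to0$ (Theorem 4.1), and an error floor for fresh starting vectors (Theorem 4.2).

Section 2 collects background material, and section 3 contains the deterministic analysis. Section 4 treats random sampling, and section 5 gives our conclusions. Technical proofs are in the Appendix.

## 2 Preliminaries

### 2.1 The SVT algorithm

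The shrinkage operator $\mathcal S_\tau$ replaces each singular value $\sigma$ by $(\sigma-\tau)_+$. It is firmly nonexpansive, and it is the gradient of $\frac12\|\mathcal S_\tau(\cdot)\|_F^2$. Given $\delta\in(0,2)$ and $Y^0$ supported on $\Omega$, SVT computes
$$X^k=\mathcal S_\tau(Y^{k-1}),\qquad Y^k=Y^{k-1}+\delta\,\mathcal P_\Omega(A-X^k).$$
Its inexact version starts from $\widetilde Y^0=Y^0$ and reads
$$\widetilde X^k=\mathcal S_\tau(\widetilde Y^{k-1})+\Delta^k,\qquad \widetilde Y^k=\widetilde Y^{k-1}+\delta\,\mathcal P_\Omega(A-\widetilde X^k).\tag{2}$$
Since $\delta<2$, the map $Y^{k-1}\mapsto Y^k$ is nonexpansive on matrices supported on $\Omega$. Hence
$$\|\widetilde Y^k-Y^k\|_F\le\|\widetilde Y^{k-1}-Y^{k-1}\|_F+2\|\Delta^k\|_F.\tag{3}$$

Let $A=U\operatorname{diag}(s)V^T$ be a compact SVD, with $s_1\ge\dots\ge s_r>0$. Let $\mathcal P_T$ be the orthogonal projector onto $T=\{UB^T+CV^T\}$. We work under the usual dual certificate condition for exact recovery [4, 15].

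**Assumption 2.1.** There are $\mu\in(0,1]$ and $\gamma>0$ such that:

1. $\|\mathcal P_\Omega(Z)\|_F\ge\mu\|Z\|_F$ for all $Z\in T$;
2. some $Y^*=A+\tau UV^T+W^*$, with $W^*\in T^\perp$ and $\|W^*\|_2\le\tau-\gamma$, is supported on $\Omega$.

Then $\mathcal S_\tau(Y^*)=A$, so $Y^*$ is a fixed point of SVT and $\|Y^k-Y^*\|_F$ is nonincreasing.

### 2.2 Lanczos bidiagonalization

Given $Y$ and a unit vector $p$, set $H=Y^TY$ and $q=Y^Tp$. Let $\Pi$ be the orthogonal projector onto
$$\mathcal K=\operatorname{span}\{q,Hq,\dots,H^{\ell-1}q\}.$$
After $\ell$ steps, or at an earlier breakdown, Lanczos bidiagonalization provides the SVD of $M_\ell=Y\Pi$ [1, section 2.2]. This takes at most $2\ell$ matrix–vector products. The computed shrinkage is
$$\mathcal L(Y,p)=\mathcal S_\tau(Y\Pi).$$
Its rank is at most $\ell$, so recovering $A$ requires $\ell\ge r$.

We recall a classical fact [11, Chapter 6]. Suppose $\dim\mathcal K=\ell$. For $m\le\ell$, the monic polynomial $\psi$ of degree $m$ that minimizes $\|\psi(H)q\|$ has the Ritz values of $H$ at step $m$ as its roots. The corresponding vectors $\psi(H)q$, $0\le m<\ell$, form an orthogonal basis of $\mathcal K$.

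## 3 Inexact SVT with persistent errors

Assumption 2.1 holds throughout this section.

### 3.1 Convergence analysis

An arbitrary persistent error does bias the limit. For example, if $\Delta^k\equiv\Delta$ is supported outside $\Omega$, then $\widetilde X^k=X^k+\Delta$. We therefore consider errors of the backward form
$$\widetilde X^k=\mathcal S_\tau(\widetilde Y^{k-1}+E^k),\tag{4}$$
for which $\|\Delta^k\|_F\le\|E^k\|_F$. We measure progress by
$$e(Z)=\big(\|\mathcal S_\tau(Z)\|_F^2-2\langle A,Z\rangle+2\tau\|A\|_*+\|A\|_F^2\big)^{1/2},\qquad e_k=e(\widetilde Y^{k-1}+E^k).$$
By Lemma A.1, $e$ is well defined and 1-Lipschitz, $e(Y^*)=0$, and $\|\widetilde X^k-A\|_F\le e_k$.

**Theorem 3.1.** *For $R>0$ let*
$$\nu=\frac{(2\delta-\delta^2)\,\mu^2}{16\,(1+2R/\gamma)^2\,(1+4\tau/s_r)}.\tag{5}$$
*If (4) holds, $\|\widetilde Y^{k-1}-Y^*\|_F\le R$ and $\|E^k\|_F\le\mu\gamma/4$, then*
$$e_{k+1}\le(1-2\nu)\,e_k+\|E^{k+1}-E^k\|_F.$$

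*Proof.* Let $Z=\widetilde Y^{k-1}+E^k$, $D=\widetilde X^k-A$ and $D_\perp=D-\mathcal P_T(D)$. Set $Y'=Y^*+\gamma D_\perp/\|D_\perp\|_F$, or $Y'=Y^*$ if $D_\perp=0$. Then $\mathcal S_\tau(Y')=A$, and monotonicity of $\mathcal S_\tau$ gives $\langle Z-Y',D\rangle\ge0$. Since $\widetilde Y^{k-1}-Y^*$ is supported on $\Omega$,
$$\gamma\|D_\perp\|_F\le\langle Z-Y^*,D\rangle\le R\|\mathcal P_\Omega(D)\|_F+\tfrac{\mu\gamma}4\|D\|_F.$$
The first part of Assumption 2.1 gives $\mu\|D\|_F\le\|\mathcal P_\Omega(D)\|_F+2\|D_\perp\|_F$. Combining the two bounds,
$$\tfrac\mu2\|D\|_F\le(1+2R/\gamma)\,\|\mathcal P_\Omega(D)\|_F.$$
Lemma A.1 now yields
$$e\big(Z-\delta\mathcal P_\Omega(D)\big)^2\le e_k^2-(2\delta-\delta^2)\|\mathcal P_\Omega(D)\|_F^2\le(1-4\nu)e_k^2.$$
Finally, $\widetilde Y^k+E^{k+1}=Z-\delta\mathcal P_\Omega(D)+(E^{k+1}-E^k)$, and $e$ is 1-Lipschitz. ∎

**Corollary 3.2.** *If (4) holds with $\|E^k\|_F\le\mu\gamma/4$ for all $k$ and $E^{k+1}-E^k\to0$, then $\widetilde X^k\to A$.*

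*Proof.* With $Z$ as above,
$$\widetilde Y^k=(1-\delta)\widetilde Y^{k-1}+\delta\mathcal P_\Omega\big(A-E^k+Z-\mathcal S_\tau(Z)\big).$$
As $|1-\delta|<1$ and $\|Z-\mathcal S_\tau(Z)\|_2\le\tau$, the sequence $\widetilde Y^k$ is bounded. So Theorem 3.1 applies with one $R$ for all $k$. ∎

### 3.2 The case of Lanczos with a fixed starting vector

We now fix $p$ and $\ell=r+j$ with $j\ge1$, and take
$$\widetilde X^k=\mathcal L(\widetilde Y^{k-1},p).\tag{6}$$
The backward error is then a function of the iterate alone. If this function has a small Lipschitz constant, its increments are absorbed by the contraction in Theorem 3.1.

Let $\mathcal D(g,\rho,w)$ be the set of matrices whose singular triplets $(\sigma_i,u_i,v_i)$ satisfy
$$\sigma_1\le1,\qquad\sigma_{r+1}\le\rho,\qquad \sigma_i-\sigma_{i+1}\ge g\ \text{ and }\ |u_i^Tp|\ge w\quad(1\le i\le r).$$
The trailing singular values may be clustered or repeated. For $g,w\in(0,1]$ and $0<\rho\le\frac12\min\{g,\tau\}$, put
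$$\epsilon=\frac{\rho^{2j+1}}{w},\qquad\eta=\frac{\epsilon}{\min\{\rho,w\}},\qquad\Gamma=(2/g)^{c\ell},$$
where $c$ is a sufficiently large absolute constant. The next lemma is proved in the Appendix.

**Lemma 3.3.** *If $\Gamma\eta\le1$, there is a map $E$ on $\mathcal D=\mathcal D(g,\rho,w)$ such that*
$$\mathcal L(Y,p)=\mathcal S_\tau(Y+E(Y)),\qquad\|E(Y)\|_F\le\Gamma\epsilon,$$
*and $E$ is $\Gamma\eta$-Lipschitz in the Frobenius norm on every segment contained in $\mathcal D$.*

The hypotheses of the following theorem involve only finitely many iterates of *exact* SVT.

**Theorem 3.4.** *Let $R\ge1+\|Y^0-Y^*\|_F$, let $\nu$ be given by (5), and set*
$$a=\tfrac g8\min\{\rho,w\},\qquad k_0=\Big\lceil\nu^{-1}\log\tfrac{32R}{\nu a}\Big\rceil.$$
*Suppose that $\|Y^k\|_2\le\frac12$ and $Y^k\in\mathcal D(2g,\rho/2,2w)$ for $0\le k\le k_0$, and that*
$$\Gamma\epsilon\le\min\Big\{\frac{\mu\gamma}4,\ \frac a{16k_0}\Big\}.\tag{7}$$
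*Then the iteration (2), (6) satisfies, for all $k\ge1$,*
$$\|\widetilde X^k-A\|_F\le R(1-\nu)^{k-1},\qquad\|\widetilde Y^k-Y^k\|_F\le a/4.$$

*Proof.* Condition (7) implies $\Gamma\eta\le1$, so Lemma 3.3 applies. Theorem 3.1 with $E^k=0$ gives $\|X^k-A\|_F\le R(1-\nu)^{k-1}$. The choice of $k_0$ gives
$$\sum_{i>k_0}2R(1-\nu)^{i-1}\le a/16,\tag{8}$$
so $\|Y^k-Y^{k_0}\|_F\le a/16$ for $k\ge k_0$.

For $k\le k_0$, a perturbation of $Y^k$ of norm at most $a$ moves its singular values by at most $a$. By the Davis–Kahan theorem for the dilation, it moves $u_1,\dots,u_r$ by at most $2a/g\le w$. Hence, for every $k\ge0$, the Frobenius ball of radius $3a/4$ around $Y^k$ lies in $\mathcal D$.

We argue by induction, assuming $\|\widetilde Y^i-Y^i\|_F\le a/4$ for $i<k$. Then (4) holds for $i\le k$ with $E^i=E(\widetilde Y^{i-1})$. The hypotheses of Theorem 3.1 are met at these indices, and $e_1\le R$. For $1\le i<k$ we claim that
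$$\|E^{i+1}-E^i\|_F\le\frac{4\Gamma\epsilon}a\,\|\widetilde Y^i-\widetilde Y^{i-1}\|_F.$$
If the step has length at most $a/2$, it lies in the ball around $Y^{i-1}$ and the Lipschitz bound applies. Otherwise we use $\|E^{i+1}-E^i\|_F\le2\Gamma\epsilon$.

The step has length at most $2e_i$, and $4\Gamma\epsilon/a\le1/(4k_0)\le\nu/4$. Theorem 3.1 therefore gives $e_{i+1}\le(1-\nu)e_i$, so $e_i\le R(1-\nu)^{i-1}$ for $i\le k$.

To close the induction, use (3) for the steps up to $k_0$, and bound the later steps of both sequences by (8):
$$\|\widetilde Y^k-Y^k\|_F\le2k_0\Gamma\epsilon+a/8\le a/4.\qquad∎$$

If $\rho\le(g/2)^c$, the left-hand side of (7) decays geometrically in $j$. The required budget $\ell$ does not depend on $k$ or on the accuracy sought.

## 4 Randomly sampled problems

We now verify all the hypotheses in a standard model. Fix $r$, distinct values $s_1>\dots>s_r>0$, a threshold $\tau>0$ and a sampling rate $\pi\in(0,1)$. Fix also $\delta\in(0,2)$ with $\delta\pi\le1$, and any budget $\ell=r+j$ with $j\ge1$. The iteration is homogeneous in $(A,\tau)$, so we may assume $s_1+\tau\le1/4$.

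Let $A=U\operatorname{diag}(s)V^T$ be $n\times n$, with all entries of $U$ and $V$ bounded in modulus by $C_0/\sqrt n$ for a fixed $C_0$. Each index belongs to $\Omega$ independently with probability $\pi$. We take $Y^0=\delta\mathcal P_\Omega(A)$, which is the first iterate from zero.

Starting vectors are uniform on the unit sphere and independent of $\Omega$. Constants may depend on the fixed parameters but not on $n$. We write w.h.p. for "with probability tending to one as $n\to\infty$".

### 4.1 A fixed starting vector

**Theorem 4.1.** *There are constants $C>0$ and $\nu\in(0,1)$ such that w.h.p. the iteration (2), (6) has the following properties:*

1. *$\|\widetilde X^k-A\|_F\le C(1-\nu)^k$ for all $k\ge1$;*
2. *$\Delta^k\to\Delta^\infty$, where $n^{-j}\log^{-2}n\le\|\Delta^\infty\|_F\le n^{-j+o(1)}$.*

*In particular, $r+1$ Lanczos steps per iteration recover $A$ exactly.*

*Proof.* Let $\Xi$ have entries $\pi^{-1}\mathbf 1_{\{(i,m)\in\Omega\}}-1$. We use two known estimates:

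- $\|\Xi\|_2=O(\sqrt n)$ with probability at least $1-2e^{-n}$ [14, Theorem 4.4.5];
- the operator norm of $\pi^{-1}\mathcal P_T\mathcal P_\Omega\mathcal P_T-\mathcal P_T$ is $O(\sqrt{\log n/n})$ w.h.p. [4, Theorem 4.1].

For $y\in[0,1]^r$ put $L(y)=U\operatorname{diag}(y)V^T$. Denoting the columns of $U,V$ by $U_i,V_i$, we have
$$N(y):=\pi^{-1}\mathcal P_\Omega(L(y))-L(y)=\sum_{i\le r}y_i\operatorname{diag}(U_i)\,\Xi\operatorname{diag}(V_i).$$
Hence $\|N(y)\|_2=O(n^{-1/2})$ uniformly in $y$.

*The certificate.* Let $y^\infty_i=s_i+\tau$ and $Y^*=\mathcal P_\Omega(\mathcal P_T\mathcal P_\Omega\mathcal P_T)^{-1}L(y^\infty)$, with the inverse taken on $T$. Then $\mathcal P_T(Y^*)=A+\tau UV^T$ and $\|Y^*-L(y^\infty)-N(y^\infty)\|_F=o(1)$. So Assumption 2.1 holds with $\mu^2=\pi/2$ and $\gamma=\tau/2$. We can choose $R$, and hence $\nu$, independent of $n$.

*The exact iterates.* Define, componentwise,
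$$y^0=\delta\pi s,\qquad y^k=y^{k-1}+\delta\pi\big(s-(y^{k-1}-\tau)_+\big).$$
The function $t\mapsto t-\delta\pi(t-\tau)_+$ is nondecreasing. Therefore $y^k$ increases to $y^\infty$, at a geometric rate, and
$$y_i^k-y_{i+1}^k\ge\delta\pi(s_i-s_{i+1})\qquad(i\le r),$$
where $s_{r+1}=y^k_{r+1}=0$.

The matrices $\pi^{-1}\mathcal P_\Omega(L(y^k))$ obey (2) with errors $\mathcal S_\tau(L)-\mathcal S_\tau(L+N)$, where $L$ and $N$ are evaluated at $y^{k-1}$. For large $n$ we have $\mathcal S_\tau(L+N-\mathcal P_T(N))=\mathcal S_\tau(L)$. So these errors have norm at most $\|\mathcal P_T(N)\|_F=O(n^{-1/2})$.

By (3), these matrices are within $O(kn^{-1/2})$ of $Y^k$. The steps of both sequences decay geometrically at rates independent of $n$. Splitting at a large multiple of $\log n$, we get
$$\sup_{0\le k\le\infty}\|Y^k-\pi^{-1}\mathcal P_\Omega(L(y^k))\|_F=O(n^{-1/2}\log n),\tag{9}$$
where $Y^\infty=\lim_kY^k$.

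*Convergence.* Choose
$$g=\tfrac{\delta\pi}3\min_{i\le r}(s_i-s_{i+1}),\qquad\rho=n^{-1/2}\log^2n,\qquad w=n^{-1/2}\log^{-2}n.\tag{10}$$
Then $k_0=O(\log n)$. By (9) and Weyl's inequality, the singular values of every $Y^k$ satisfy the conditions of Theorem 3.4.

The exact iterates are independent of $p$, and $\Pr(|u^Tp|<t)=O(t\sqrt n)$ for a fixed unit vector $u$. So the conditions on $p$ fail with probability $O(k_0w\sqrt n)=o(1)$. Moreover $\epsilon=n^{-j+o(1)}$ and $a/k_0=n^{-1/2-o(1)}$, so (7) holds. Theorem 3.4 gives the first claim.

*Persistence of the error.* The sequence $\widetilde Y^k$ has a limit $\widetilde Y^\infty$ within $a/4=o(n^{-1/2})$ of $Y^\infty$. A ball around this limit lies in $\mathcal D$, so Lemma 3.3 gives
$$\Delta^k\to\Delta^\infty=\mathcal L(\widetilde Y^\infty,p)-\mathcal S_\tau(\widetilde Y^\infty),\qquad\|\Delta^\infty\|_F\le\Gamma\epsilon.$$
For the lower bound, apply Lemma A.2 with $Y=Y^\infty$ and $Y'=\widetilde Y^\infty$. The block estimated there vanishes for $\mathcal S_\tau(Y')$, so it is a block of $\Delta^\infty$. ∎

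### 4.2 Fresh starting vectors

**Theorem 4.2.** *Suppose instead that $\widetilde X^k=\mathcal L(\widetilde Y^{k-1},p_k)$ with independent vectors $p_k$. For any $k=k(n)$ with $1\le k\le n^{1/7}$,*
$$\Pr\big(\|\widetilde X^k-A\|_F\ge n^{-j}\log^{-2}n\big)\ge\tfrac12-o(1).$$

*Proof.* Apply Lemma 3.3 with $g,\rho$ from (10) and with $n^{-2/3}$ in place of $w$. The backward error is then at most $n^{-5/6+o(1)}$.

While $\|\widetilde Y^i-Y^i\|_F\le n^{-1/2}$, estimate (9) gives the conditions on the singular values. The condition on $p_{i+1}$ then fails with conditional probability $O(n^{-1/6})$. A union bound and (3) show that w.h.p.
$$\|\widetilde Y^i-Y^i\|_F\le n^{1/7-5/6+o(1)}=o(n^{-1/2})\qquad\text{for all }i<k.$$

Put $Y=\widetilde Y^{k-1}$. If $y_r^{k-1}<\tau+s_r/2$, then $\sigma_r(\widetilde X^k)\le s_r/2+o(1)$, and the claim follows from Weyl's inequality.

Otherwise Lemma A.2 applies with $Y'=Y$ and $p=p_k$. In its notation, let $O_1=2P_L-I$ and $O_2=2P-I$. Since $O_1YO_2=Y$, we have $\mathcal L(Y,O_1p)=O_1\mathcal L(Y,p)O_2$. This reverses the sign of the block $P_L\mathcal L(Y,p)(I-P)$. Hence w.h.p.
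$$\|\mathcal L(Y,p)-\mathcal L(Y,O_1p)\|_F\ge2n^{-j}\log^{-2}n,$$
and one of the two matrices is at least half this far from $A$. Given $Y$, they have the same distribution. ∎

For $\ell=r+1$ and $k=\lfloor n^{1/7}\rfloor$, a fixed vector thus gives error $O(e^{-\nu n^{1/7}})$ w.h.p. Fresh vectors give error at least $1/(n\log^2n)$ with probability at least $\frac12-o(1)$.

## 5 Conclusions

SVT can converge exactly with SVDs whose accuracy never improves. When the starting vector and the number of Lanczos steps are fixed, the error varies slowly with the dual iterate, which moves to a point where the *approximate* shrinkage equals $A$. In the model of section 4, $r+1$ steps suffice, and fewer than $r$ cannot.

The case $\ell=r$ remains open. The results of section 4 are asymptotic in $n$, and Theorem 4.2 covers a polynomial number of iterations. Theorem 3.4 places no condition on the sampling rate, but we have verified its hypotheses only for constant rates. The larger step $\delta=1.2/\pi$ used in practice is also outside section 4.

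## Appendix

**Lemma A.1.** *For all $Z$ and $N$, with $D=\mathcal S_\tau(Z)-A$,*
$$\|D\|_F^2\le e(Z)^2\le(1+4\tau/s_r)\|D\|_F^2,\qquad e(Z+N)^2\le e(Z)^2+2\langle D,N\rangle+\|N\|_F^2.$$
*In particular, $e$ is 1-Lipschitz.*

*Proof.* Write $Z=X+\tau Q$ with $X=\mathcal S_\tau(Z)$. Then $\|Q\|_2\le1$ and
$$e(Z)^2=\|D\|_F^2+2\tau\sum_{i\le r}s_i(1-U_i^TQV_i),$$
which gives the lower bound.

Let $z_i=(U_i;V_i)/\sqrt2$, and let $P_-$ project onto the nonpositive spectral subspace of $\widehat X$. The matrix $I-\widehat Q$ has norm at most 2 and vanishes on the positive spectral subspace. Also $(s_iI-\widehat X)z_i=-\widehat Dz_i$. Therefore
$$1-U_i^TQV_i\le2\|P_-z_i\|^2\le\frac{2\|\widehat Dz_i\|^2}{s_i^2}=\frac{\|DV_i\|^2+\|D^TU_i\|^2}{s_i^2}.$$
Summing gives the upper bound.

The last inequality holds because $e^2/2$ has the 1-Lipschitz gradient $\mathcal S_\tau(\cdot)-A$. Its right-hand side is at most $(e(Z)+\|N\|_F)^2$. ∎

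**Proof of Lemma 3.3.** In this proof, $\lesssim$ and $O(\cdot)$ hide factors $(2/g)^{c'\ell}$ with absolute constants $c'$. For large enough $c$, the hypothesis $\Gamma\eta\le1$ makes each $O(\epsilon)$ quantity below smaller than $g^2\min\{\rho,w\}/8$. The index $i$ ranges over $1,\dots,r$.

Put $\lambda_i=\sigma_i^2$, $P=\sum_iv_iv_i^T$, $W=Y(I-P)$, $H_0=W^TW$ and $q_0=W^Tp$. Then $\|H_0\|_2\le\rho^2$, $\|q_0\|\le\rho$ and $|v_i^Tq|\ge gw$. Every polynomial $\psi$ satisfies
$$\psi(H)q=\sum_{m\le r}\alpha_mv_m+\psi(H_0)q_0,\qquad\alpha_m=\psi(\lambda_m)\,v_m^Tq.\tag{11}$$

*Step 1: the backward error.* Taking $\psi(\lambda)=\lambda^j\prod_{m\le r,\,m\ne i}(\lambda-\lambda_m)$ in (11) gives $\|(I-\Pi)v_i\|\lesssim\epsilon$. Hence $\|(\Pi H\Pi-\lambda_i)v_i\|\lesssim\epsilon$.

By interlacing, all but the $r$ largest eigenvalues of $\Pi H\Pi$ lie in $[0,\rho^2]$. The residual bounds for symmetric matrices then show that the leading Ritz pairs $(\theta_i,x_i)$, with suitable signs, and their residuals $h_i=(H-\theta_i)x_i\perp\mathcal K$ satisfy
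$$|\theta_i-\lambda_i|+\|x_i-v_i\|+\|h_i\|\lesssim\epsilon.$$
Each $\theta_i$ is at distance at least $g^2/2$ from the other eigenvalues of $\Pi H\Pi$. Define
$$E(Y)=-\sum_i\theta_i^{-1}Yx_ih_i^T,\qquad\text{so that}\quad\|E(Y)\|_F\lesssim\epsilon.$$

The vectors $\tilde u_i=Yx_i/\sqrt{\theta_i}$ are orthonormal, and
$$(Y+E)x_i=\sqrt{\theta_i}\,\tilde u_i,\qquad(Y+E)^T\tilde u_i=\sqrt{\theta_i}\,x_i.$$
Moreover $\sigma_{r+1}(Y+E)\le3\rho/2<\min\{\tau,\sqrt{\theta_r}\}$. Hence
$$\mathcal S_\tau(Y+E)=\sum_i(\sqrt{\theta_i}-\tau)_+\tilde u_ix_i^T=\mathcal L(Y,p).\tag{12}$$

*Step 2: breakdown.* Call $Y$ regular if $q,Hq,\dots,H^\ell q$ are linearly independent. If $Y$ is not regular, $\mathcal K$ is invariant and $E(Y)=0$.

For regular $Y$, let $\chi$ be the monic polynomial whose roots are the $\ell$ Ritz values. Put $\chi_i(\lambda)=\chi(\lambda)/(\lambda-\theta_i)$ and $z=\chi(H)q$. Since $\chi_i(H)q=\chi_i(\Pi H\Pi)q$,
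$$x_i=\kappa_i\chi_i(H)q,\qquad h_i=\kappa_iz,\qquad\kappa_i=\frac1{\chi'(\theta_i)\,x_i^Tq}=O(1/w).\tag{13}$$

Consider a segment $Y(t)$ in $\mathcal D$ with $\|\dot Y\|_F=1$. The Gram determinant of $q,\dots,H^\ell q$ is a polynomial in $t$. So either $E\equiv0$ on the segment, or all but finitely many of its points are regular.

At an exceptional point, some monic polynomial of degree $\ell$ annihilates $q$. By the minimality of $\chi$, we have $z\to0$ as that point is approached, and (13) shows that $E$ is continuous there. It therefore suffices to prove $\|\dot E\|_F\lesssim\eta$ at regular points, where all the quantities above are smooth.

*Step 3: differentiating a fixed polynomial.* First-order perturbation theory gives $|\dot\lambda_i|+\|\dot v_i\|+\|\dot W\|_2\lesssim1$. Thus $\|\dot H_0\|_2\lesssim\rho$ and $\|\dot q_0\|\lesssim1$.

Let $\psi$ be monic of degree less than $\ell$, with roots $t_m\in[0,1]$, and set
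$$b(\psi)=\prod_m\max\{t_m,\rho^2\}.$$
Write $\partial\psi$ for the derivative of $\psi(H)q$ with the coefficients of $\psi$ held fixed. Since $\|H_0-t_m\|_2\le\max\{t_m,\rho^2\}$, the product rule bounds the derivative of $\psi(H_0)q_0$ by $O(b(\psi))$. Also $|\dot\alpha_m|\lesssim1$. By (11) and Step 1,
$$\Big\|(I-\Pi)\Big(\partial\psi-\sum_{m\le r}\alpha_m\dot v_m\Big)\Big\|\lesssim\epsilon+b(\psi).\tag{14}$$

Let $\xi=\dot x_i-\dot v_i$. Varying the coefficients of $\kappa_i\chi_i$ produces a vector in $\mathcal K$, so $(I-\Pi)\dot x_i=\kappa_i(I-\Pi)\partial\chi_i$. For $\psi=\chi_i$ we have $b(\psi)\le\rho^{2j}$, and $\kappa_i\alpha_m=v_m^Tx_i$ is within $O(\epsilon)$ of $v_m^Tv_i$. Thus (14) gives
$$\|(I-\Pi)\xi\|\lesssim\epsilon+(\epsilon+\rho^{2j})/w\lesssim\eta.\tag{15}$$

*Step 4: the derivative of the residual inside $\mathcal K$.* Let $y=\psi(H)q$ be one of the orthogonal basis vectors of section 2.2. We claim that
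$$\|z\|\le\|y\|,\qquad\|z\|\,b(\psi)\lesssim\rho^{2j}\|y\|.\tag{16}$$
The first bound follows by comparing $\chi$ with $\lambda^{\ell-\deg\psi}\psi$.

For the second, write $\psi=\psi_1\psi_2$, where the monic factor $\psi_1$ collects the $d$ roots not exceeding $2\rho^2$. Then $b(\psi)\le(2\rho^2)^db(\psi_2)$. If $d\ge j$, the first bound suffices. If $d<j$, compare $\chi$ with $\lambda^{j-d}\psi_1(\lambda)\prod_{m\le r}(\lambda-\lambda_m)$ to get
$$\|z\|\le\rho^{2(j-d)}\|\psi_1(H_0)q_0\|.$$
On $[0,\rho^2]$ we have $|\psi_2|\ge2^{-\ell}b(\psi_2)$, so
$$\|y\|\ge\|\psi(H_0)q_0\|\ge2^{-\ell}b(\psi_2)\|\psi_1(H_0)q_0\|.$$
These inequalities prove (16).

With $\psi$ held fixed, $h_i^T\psi(H)q=0$ for all $t$. Differentiating and using (13), (14) and (16),
$$|\dot h_i^Ty|=|h_i^T\partial\psi|\lesssim\epsilon\|y\|+\frac{\|z\|}w\big(\epsilon+b(\psi)\big)\lesssim\eta\|y\|.$$
Hence $\|\Pi\dot h_i\|\lesssim\eta$.

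*Step 5: conclusion.* Differentiate $h_i=(H-\theta_i)x_i$ and $0=(H-\lambda_i)v_i$, and subtract:
$$\dot h_i=(H-\theta_i)\xi-(\dot\theta_i-\dot\lambda_i)x_i+O(\epsilon).\tag{17}$$
Applying $\Pi$ and using (15) and Step 4,
$$(\Pi H\Pi-\theta_i)\Pi\xi-(\dot\theta_i-\dot\lambda_i)x_i=O(\eta).$$
The two terms on the left are orthogonal, so each is $O(\eta)$. The separation of $\theta_i$ bounds the part of $\Pi\xi$ orthogonal to $x_i$ by $O(\eta)$. Also $x_i^T\xi=-(x_i-v_i)^T\dot v_i=O(\epsilon)$.

Thus $\|\xi\|\lesssim\eta$, and (17) gives $\|\dot h_i\|\lesssim\eta$. Since $\|\dot x_i\|+|\dot\theta_i|\lesssim1$, differentiating the definition of $E$ gives $\|\dot E\|_F\lesssim\eta$. ∎

**Lemma A.2.** *In the model of section 4, let $y\in[\tau+s_r/2,1]^r$ be deterministic. Let $Y,Y'$ be random matrices, with $Y$ independent of $p$. Suppose that w.h.p.*
$$\|Y-\pi^{-1}\mathcal P_\Omega(L(y))\|_F=o(1),\qquad\|Y'-Y\|_F=o(n^{-1/2}),\qquad Y'\in\mathcal D(g,\rho,w),$$
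*with the parameters (10). Let $P_L$ and $P$ project onto the leading $r$ left and right singular vectors of $Y'$. Then w.h.p.*
$$\|P_L\,\mathcal L(Y',p)\,(I-P)\|_F\ge n^{-j}\log^{-2}n.$$

*Proof. Step 1: a moment matrix.* The matrix $M=\sqrt n\,N(y)$ has independent centered entries. Their variances form a matrix $S$ with entries $O(1/n)$, and
$$n^{-1}\mathbf 1^TS\mathbf 1=\tfrac{1-\pi}\pi\|y\|^2\ge c_0>0.$$
We have $\|M\|_2^2\le C_1$ with probability at least $1-2e^{-n}$, and $\|M\|_2=O(\sqrt n)$ always. So the Gram matrix
$$G_0=\big(n^{-1}\,\mathbb E\operatorname{tr}(MM^T)^{m+m'+1}\big)_{0\le m,m'\le j}$$
has bounded entries. We show that its smallest eigenvalue is bounded away from zero.

Let $\omega$ be monic of degree $d\le j$. Expand each entry of $\omega(MM^T)M$ as a sum over walks in the complete bipartite graph. A walk with $2d+1$ edges and no repeated vertex contributes a monomial with coefficient one. Every other monomial in that entry omits one of its variables, and so is orthogonal to it in $L^2$.

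There are $O(n^{2d+1})$ walks of this length with a repeated vertex, and the product of the variances along each is $O(n^{-2d-1})$. Therefore
$$n^{-1}\mathbb E\|\omega(MM^T)M\|_F^2\ge n^{-1}\mathbf 1^T(SS^T)^dS\mathbf 1-O(1/n)\ge c_0^{2d+1}-O(1/n).$$
The last step uses the inequality $x^TK^mx\ge(x^TKx)^m$, valid for a symmetric matrix $K$ and a unit vector $x$ with nonnegative entries [10]. We apply it with $K=\widehat S$ and $x=\mathbf 1/\sqrt{2n}$.

The minima of the left-hand side over $\omega$, for $d=0,\dots,j$, are the pivots of $G_0$. So $\det G_0$, and hence $\lambda_{\min}(G_0)$, is bounded away from zero.

*Step 2: transfer to $Y'$.* Let $f_m(t)=t^m\zeta(t)$, where $\zeta:\mathbb R\to[0,1]$ is smooth, compactly supported and equal to 1 on $[0,C_1]$. Consecutive terms in the following list differ by $o(1)$ in probability:
$$p^Tf_m(nY'Y'^T)p,\quad p^Tf_m(nYY^T)p,\quad\tfrac1n\operatorname{tr}f_m(nYY^T),\quad\tfrac1n\operatorname{tr}f_m(MM^T),\quad\tfrac1n\mathbb E\operatorname{tr}(MM^T)^m.$$
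The four comparisons are justified as follows.

1. Lipschitz functions of symmetric matrices are Lipschitz in the Frobenius norm. Apply this to $t\mapsto f_m(t^2)$ and the dilations of $\sqrt nY'$ and $\sqrt nY$.
2. For a fixed symmetric $B$, $p^TBp$ has mean $\operatorname{tr}B/n$ and variance $O(\|B\|_2^2/n)$.
3. The difference $\sqrt nY-M$ is a matrix of rank $r$ plus one of Frobenius norm $o(\sqrt n)$. Use interlacing and Mirsky's inequality.
4. By interlacing, changing one row of $M$ changes the normalized trace by $O(1/n)$. The Efron–Stein inequality gives variance $O(1/n)$. The bounds on $\|M\|_2$ remove the cutoff in the expectation.

Thus $G=(p^Tf_{m+m'+1}(nY'Y'^T)p)_{m,m'}$ satisfies $\lambda_{\min}(G)\ge c_1>0$ w.h.p.

*Step 3: the Ritz vector.* We use the notation of the proof of Lemma 3.3 for $Y'$. For monic $\omega$ of degree $j$, the polynomial $\omega_n(t)=n^j\omega(t/n)$ is also monic. With $t_i=n\sigma_i^2$, the cutoff $\zeta$ vanishes at $t_1,\dots,t_r$ for large $n$. Hence
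$$n^{2j+1}\|\omega(H_0)q_0\|^2=\sum_{i>r}(u_i^Tp)^2\,t_i\,\omega_n(t_i)^2\ge\lambda_{\min}(G)\ge c_1.\tag{18}$$

In particular $Y'$ is regular. Indeed, a monic polynomial of degree $\ell$ annihilating $q$ would vanish at $\lambda_1,\dots,\lambda_r$, and its remaining factor would contradict (18).

By (11) and (13), $(I-P)x_1=\kappa_1\chi_1(H_0)q_0$. The polynomial $\chi_1$ is a monic polynomial of degree $j$ times $r-1$ factors of modulus at least $g^2/2$ on $[0,\rho^2]$. Also $|\kappa_1|\ge1/|x_1^Tq|$, and w.h.p.
$$|x_1^Tq|\le|u_1(Y)^Tp|+o(n^{-1/2})\le n^{-1/2}\log n.$$
So (18) gives $\|(I-P)x_1\|\ge c_2n^{-j}/\log n$.

Finally, in (12) we have $\sqrt{\theta_r}-\tau\ge s_r/3$. Since $\tilde u_i=u_i+o(1)$, the matrix $P_L[\tilde u_1,\dots,\tilde u_r]$ has smallest singular value at least $1/2$. The block in the statement therefore has norm at least $(s_r/6)\|(I-P)x_1\|$, which exceeds $n^{-j}\log^{-2}n$ for large $n$. ∎
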